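# The Price of Unknown Dependence in Sparse Recovery with Decision Stumps

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent features, decision stumps identify the $s$ active features of a monotone additive model from $O(s\log p)$ samples, the same rate as in linear regression. We show that this rate does not survive dependence, and we determine the exponent that replaces it. Every algorithm needs $s^{3/2-o(1)}$ samples, even when the joint density of the features is within one percent of uniform and every active component is within one percent of linear. Conversely, $O(s^{3/2}\log p)$ samples suffice for a broad class of dependent designs. The algorithm reweights the median split of each feature so that it is balanced against all stumps on the other features. It runs in polynomial time and needs neither the design distribution nor the sparsity level. The lower bound also shows that no finite amount of smoothness of the components restores the rate $s\log p$.

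## 1 Introduction

Tree-based methods are often preferred to the Lasso for feature selection because they do not assume a linear response. It is natural to ask how many samples this flexibility costs.

Banihashem, Hajiaghayi, and Springer (2023) showed that for independent features it costs only a constant factor. Ranking features by the impurity of a single split, the DStump algorithm, recovers the support of a monotone additive model from $O(s\log p)$ samples.

Real features are dependent, and their joint law is unknown. This is harmless in linear regression, where $O(s\log p)$ samples suffice for well-conditioned sub-Gaussian designs. In the theory of tree ensembles, the usual substitute for independence is a joint density bounded above and below (Wager and Athey 2018; Scornet 2020). This assumption changes every mean squared error by at most a constant factor. One might therefore expect some corrected version of DStump to keep the rate $s\log p$.

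We prove that no method does. Nonlinearity and unknown dependence are each free, but together they raise the exponent of $s$ from $1$ to exactly $3/2$.

Section 2 summarizes the results and Section 3 compares them with earlier work. Section 4 describes the algorithm, Section 5 states the theorems, and Section 6 proves them. Three technical lemmas are proved in the appendix.

## 2 Our Results

We observe i.i.d. samples from the model
$$Y_i=\sum_{k=1}^p f_k(X_{ik})+W_i ,$$
where $W_i\sim\mathcal N(0,1)$ is independent of the features. The rows $X_i\in[0,1]^p$ follow an unknown law, called the *design*, with uniform marginals. Each $f_k$ is monotone and, without loss of generality, right-continuous. The goal is to recover $S=\{k:f_k\text{ is not constant}\}$.

For a univariate function $h$, define its median gap
$$g(h)=\mathbb E\,h(\mathrm{Unif}(\tfrac12,1))-\mathbb E\,h(\mathrm{Unif}(0,\tfrac12)).$$
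Write $g_k=g(f_k)$ and $V_k=|f_k(1)-f_k(0)|$.

**Definition 2.1.** The class $\mathcal F(s,B)$ consists of the monotone additive functions with
$$|S|\le s,\qquad \sum_kV_k^2\le B^2,\qquad |g_k|\ge\max\{s^{-1/2},\,V_k/B\}\quad\text{for all }k\in S.$$

For linear functions this is the regime $\|\beta\|_2=O(1)$, $\min_{k\in S}\beta_k^2=\Omega(1/s)$, in which the rate $s\log p$ is usually stated.

**Definition 2.2.** A design with uniform marginals is *$\kappa$-regular* if the following two conditions hold.

- **(R1)** The conditional law of each feature given all the others is at least $\kappa^{-1}$ times Lebesgue measure on $[0,1]$.
- **(R2)** $\sum_k\operatorname{Var}h_k(x_k)\le\kappa\operatorname{Var}\sum_kh_k(x_k)$ for all bounded $h_1,\dots,h_p$.

A design with density in $[\frac12,2]$ is $4$-regular. Regular designs can also be far from any product law. For example, a Markov chain with uniform marginals and transition density in $[\frac12,2]$ is $16$-regular for every $p$, as one sees by conditioning on the even or the odd coordinates.

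Our contributions are as follows.

- **A lower bound.** Exact recovery requires $s^{3/2-o(1)}$ samples, with no restriction on computation. This holds for designs arbitrarily close to uniform and components arbitrarily close to linear. For components with $\alpha$ bounded derivatives, the bound is $s^{1+1/(2\alpha)-o(1)}$.
- **An algorithm with the same exponent.** Balanced stumps recover $S$ from $O(s^{3/2}\log p)$ samples in polynomial time, for every regular design. The components may have jumps, and the design need not be smooth.
- **Adaptation.** The algorithm does not need to know $s$.

For densities in $[\frac12,2]$, the resulting sample sizes are:

| | Known design | Unknown design |
|---|---|---|
| Linear components | $O(s\log p)$ | $O(s\log p)$ |
| Monotone components | $O(s\log p)$ | between $s^{3/2-o(1)}$ and $O(s^{3/2}\log p)$ |

The other three entries follow from earlier work. Such designs are sub-Gaussian and well conditioned, so methods that need only sparse eigenvalue bounds give the first row (Zhang 2011). If the density is known, rejection sampling produces independent features and DStump applies.

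## 3 Related Work

**Stumps and screening.** Kazemitabar et al. (2017) introduced DStump and proved a bound of $O(s^2\log p)$. Klusowski and Tian (2021) and Banihashem, Hajiaghayi, and Springer (2023) improved it, ending at $O(s\log p)$ for independent features.

Screening guarantees that allow dependence make assumptions on the marginal signals (Fan, Feng, and Song 2011; Klusowski and Tian 2021). These assumptions can fail in our setting. Take $f=2s^{-1/2}\sum_{j\le s}x_j$, $p>s$, and the density
$$1+\eta\operatorname{sign}(x_p-\tfrac12)\operatorname{sign}\Big(\sum_{j\le s}(x_j-\tfrac12)\Big).$$
Splitting the inactive feature $p$ at its median produces a gap of order $\eta$, while the active features produce $s^{-1/2}$. This example defeats only marginal methods. Our lower bound applies to all methods.

**Sparse additive models.** Existing selection results use incoherence conditions (Ravikumar et al. 2009) or search over supports (Wahl 2014). Monotone models are studied by Fang and Meinshausen (2012), Chen and Banerjee (2017), and Gamarnik and Gaudio (2019). Thresholding a good estimate of $f$ is wasteful. In our scaling the usual nonparametric squared error is of order $(s/n)^{2/3}$, which falls below $1/s$ only at $n\approx s^{5/2}$.

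The closest work is that of Wahl (2014), who treats Sobolev components and dependent features. He uses enough basis functions to push the total approximation error below the weakest signal. In our scaling this means about $s^{1/(2\alpha)}$ basis functions per feature, and more samples than basis functions. Our lower bound shows that this cost is intrinsic. For monotone functions with jumps, the same recipe would need about $s^2$ samples as well as an exhaustive search.

**Techniques.** Our first stage is a constrained form of the total-variation Lasso, as in Fang and Meinshausen (2012). Choosing balancing weights by convex programming is due to Javanmard and Montanari (2014), Zubizarreta (2015), and Athey, Imbens, and Wager (2018). We need the imbalance on the screened features to be far below the usual $n^{-1/2}$. We obtain this from a randomized-rounding variant of Maurey's sampling argument, which was used in related ways by Schapire et al. (1998), Oliveira (2016), and Lecué and Mendelson (2017).

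Placing the same random bumps in the design and in the regression function is an idea of Robins et al. (2009); see also Cai and Guo (2017). It corresponds to a single link of our construction, which on its own reaches only $s^{5/4}$. Kong and Valiant (2018) showed that an unknown covariance makes functional estimation harder in linear models. The new ingredient here is a long chain of hidden links, along which information decays faster than confounding.

## 4 Algorithm Description

### 4.1 Notation and Problem Setup

We write $P$ for the design and $P_n$ for the empirical measure of $n$ rows. Let $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$, where a function is identified with its values on the sample. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We assume $p\ge2$ and put
$$\omega=\frac{\log(np)}{n}.$$

A *stump* is a function $\mathbf 1\{x_j\ge z\}$. Its median gap in the variable $x_j$ is $2\min(z,1-z)$. Each component is a mixture of stumps:
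$$f_j(x_j)=f_j(0)+\int_{(0,1]}\mathbf 1\{x_j\ge z\}\,df_j(z).\tag{1}$$

The constants $C,c>0$ may change from line to line. They depend only on $(\kappa,B)$ in the upper bound and only on $\alpha$ in the lower bound. We use three published inequalities.

**(P1)** (Relative deviations; Anthony and Shawe-Taylor 1993.) Suppose a class of sets induces at most $N$ subsets on any $2n$ points. With probability at least $1-4Ne^{-nt/4}$, every set $E$ in the class satisfies $P(E)-P_n(E)\le\sqrt{tP(E)}$, and hence $P(E)\le2P_n(E)+t$.

**(P2)** (Log-Sobolev inequality; Gross 1975.) Let $\Gamma$ be Gaussian with covariance at most $2I$. Let $\Pi$ be a probability measure with $d\Pi/d\Gamma\propto e^{\Psi}$, where $\Psi$ is smooth. Then $\mathrm{KL}(\Pi\|\Gamma)\le\mathbb E_\Pi\|\nabla\Psi\|^2$.

**(P3)** (Tropp 2016.) Independent centered symmetric $d\times d$ matrices $D_j$, with $d\ge2$, satisfy
$$\mathbb E\Big\|\sum_jD_j\Big\|^2\le C\log d\,\Big\|\sum_j\mathbb ED_j^2\Big\|+C\log^2d\;\mathbb E\max_j\|D_j\|^2 .$$

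### 4.2 BStump Algorithm

The median split scores feature $k$ by $|\langle v,Y\rangle_n|$, where $v_i=\pm2$ records the side of the median on which $X_{ik}$ falls. Under dependence, this $v$ also picks up the other components. BStump replaces it by weights that imitate the median split on feature $k$ and nearly cancel every stump on every other feature. A screening stage decides which features must be balanced most accurately.

> **Algorithm 1: BStump**
>
> **Input:** two independent batches of $n$ samples, and parameters $s,B,\kappa$.
>
> 1. On the first batch, compute a least squares fit $\hat f=a_0+\sum_{j,z}a_{jz}\mathbf 1\{x_j\ge z\}$ subject to $\sum_{j,z}|a_{jz}|\le B\sqrt s$. Here $z$ ranges over the observed values of feature $j$. Let $\hat f_j$ be the part that uses feature $j$.
> 2. Set $T=\{j:|g(\hat f_j)|\ge1/(2\sqrt s)\}$.
> 3. For each $k\in[p]$, use the second batch to find the vector $v^k$ of smallest norm such that $\sum_iv_i^k=0$ and, for all $j\in[p]$ and $z\in[0,1]$,
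> $$\Big|\langle v^k,\mathbf 1\{x_j\ge z\}\rangle_n-2\min(z,1-z)\,\mathbf 1\{j=k\}\Big|\le\lambda_j.\tag{2}$$
> The tolerances are
> $$\lambda_j=\begin{cases}1/(4B),&j=k,\\ C_1\sqrt s\,\omega,&j\in T\setminus\{k\},\\ C_1\sqrt\omega,&\text{otherwise.}\end{cases}$$
> If there is no such vector, set $v^k=0$.
> 4. **Return** $\hat S=\{k:|\langle v^k,Y\rangle_n|\ge1/(2\sqrt s)\}$, computed on the second batch.

The constant $C_1=C_1(\kappa,B)$ is fixed in Lemma 6.7. The inner product in (2) is constant between consecutive observed values, so (2) amounts to $O(np)$ linear constraints. The algorithm therefore solves $p+1$ convex quadratic programs of polynomial size.

## 5 Main Results

### 5.1 Nearly Linear Design

The lower bound holds in an arbitrarily small neighborhood of the linear model with independent features.

**Theorem 5.1.** *Fix $\eta\in(0,\frac12]$ and an integer $\alpha\ge1$. Let $s\ge s_0(\eta,\alpha)$, $p\ge s+1$, and*
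$$n\le s^{1+\frac1{2\alpha}}\exp\Big(-5\sqrt{\log s\,\log\log s}\Big).$$
*For every estimator $\hat S$ based on $n$ samples, there is an instance with $\Pr(\hat S\ne S)\ge0.49$ in which:*

1. *the design has uniform marginals and a density with values in $[1-\eta,1+\eta]$;*
2. *$|S|=s$, and for each $k\in S$ the function $\sqrt s f_k(x)-3x$ and its first $\alpha$ derivatives are bounded by $\eta$ in absolute value.*

These instances belong to $\mathcal F(s,4)$. The proof shows that the bound persists even if the estimator is told $s-1$ of the active features and two candidates for the last one.

### 5.2 Additive Design

**Theorem 5.2.** *There is a constant $C_0=C_0(\kappa,B)$ with the following property. If the design is $\kappa$-regular, $f\in\mathcal F(s,B)$, and*
$$n\ge C_0\,s^{3/2}\log(np),$$
*then Algorithm 1 returns $S$ with probability at least $1-1/(np)$.*

For $s\le p$, this condition holds as soon as $n\ge Cs^{3/2}\log p$. Let $n^*(s,p)$ be the least sample size at which some estimator recovers $S$ with probability at least $2/3$, for every $\kappa$-regular design and every $f\in\mathcal F(s,B)$. Theorem 5.2 and the case $\alpha=1$ of Theorem 5.1 give the following.

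**Corollary 5.3.** *Fix $\kappa,B\ge4$. For all large $s$ and all $p>s$,*
$$s^{3/2}e^{-5\sqrt{\log s\log\log s}}\;\le\;n^*(s,p)\;\le\;Cs^{3/2}\log p .$$
*In particular, $n^*(s,p)=s^{3/2+o(1)}$ whenever $\log p=s^{o(1)}$.*

The extra cost comes from exactness. By Lemma 6.6, the screening set $T$ differs from $S$ in at most $s/100$ features after $O(s\log^2(2s)\log p)$ samples.

### 5.3 Unknown sparsity level

The classes $\mathcal F(s,B)$ increase with $s$. We can therefore run the algorithm with the largest value that the sample size permits.

**Corollary 5.4.** *Run Algorithm 1 with $\lfloor(C_0\omega)^{-2/3}\rfloor$ in place of $s$. The guarantee of Theorem 5.2 then holds for every $s$ with $n\ge C_0s^{3/2}\log(np)$.*

## 6 Proofs

### 6.1 Proof of Theorem 5.1

We build a chain $A_0,A_1,\dots,A_r$ of additive functions of the features. The first is the difference of two candidate features. Each later one is a sum of small bumps with unknown coefficients. The design correlates neighbors in the chain at level $\rho$.

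Some linear combination of the chain is nearly uncorrelated with all its members except $A_r$, yet gives $A_0$ a coefficient of order $\rho^r$. Adding a multiple of this combination to the response exchanges the two candidates. We show that the part of it that can be predicted from the observed features is only of order $(2\rho\varepsilon)^r$, with $\varepsilon$ small.

**Parameters.** All asymptotics are as $s\to\infty$, and $\tilde O$ hides fixed powers of $\log s$. Set
$$\Lambda=\log s,\qquad\rho=\Lambda^{-3},\qquad r=\Big\lceil\sqrt{\log s/\log\log s}\Big\rceil,\qquad\varepsilon=\tfrac12s^{-1/(2r)},$$
$$m=\lfloor(s-1)/r\rfloor,\qquad J=\big\lfloor(\sqrt m\,\rho^{r+1})^{1/\alpha}\big\rfloor,\qquad K=mJ,\qquad n=\lfloor\varepsilon^3K\rfloor .$$
Then
$$\log n\ge\big(1+\tfrac1{2\alpha}\big)\log s-(4.5+o(1))\sqrt{\log s\log\log s}.$$
An estimator may discard samples, so it suffices to treat this $n$.

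We will use that $J\le n\le K\le m^{3/2}$ and $\rho^{-r}=s^{o(1)}$. Also, $\varepsilon$ tends to zero faster than every negative power of $\log s$.

**The chain.** Choose disjoint blocks $I_1,\dots,I_r\subseteq[s-1]$ of size $m$. Fix a smooth function $\psi$ supported in $(0,1)$, with $\psi(1-t)=-\psi(t)$ and $\int\psi^2=1$. Put $\psi_b(t)=\psi(Jt-b+1)$ for $b\in[J]$.

Let $u=(u_1,\dots,u_r)$, where $u_a=(u_{jb})_{j\in I_a,\,b\in[J]}\in\mathbb R^K$. Define
$$y_j(x_j)=\frac1{\sqrt m}\sum_{b=1}^Ju_{jb}\psi_b(x_j),\qquad A_a(x)=\sum_{j\in I_a}y_j(x_j),\qquad A_0(x)=\sqrt6\,(x_s-x_{s+1}),$$
and let $A=(A_0,\dots,A_r)$. Under the uniform law the coordinates of $A$ are independent and symmetric. Their variances are $1$ for $A_0$ and $\|u_a\|^2/K$ for $A_a$.

Call $u$ *good* if $\|u\|_\infty\le\Lambda$ and $\big|\|u_a\|^2/K-1\big|\le\Lambda/\sqrt K$ for all $a$. A standard Gaussian $u$ is good with probability at least $1-s^Ce^{-c\Lambda^2}$.

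**The design.** Let $\Sigma$ be the tridiagonal matrix indexed by $0,\dots,r$, with $1$ on the diagonal and $\rho$ next to it. Put $Q=\Sigma^{-1}-I$, so that $\|Q\|\le4\rho$. The density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$ is
$$q^*(t)=(\det\Sigma)^{-1/2}\exp(-\tfrac12t^\top Qt).$$

Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$q(t)=1+(q^*(t)-1)\prod_{a=0}^r\chi(t_a/\Lambda).$$
On $[-2\Lambda,2\Lambda]^{r+1}$, both $|\log q^*(t)|$ and $\|Qt\|$ are $O(\rho r\Lambda^2)=o(1)$. Hence $\|q-1\|_\infty=o(1)$, and every partial derivative of $q$ of order at most six is bounded by a constant. The function $q$ is even.

Define a density on $[0,1]^p$ by
$$\pi_u(x)=\frac{q(A(x))}{\bar q(u)},\qquad\bar q(u)=\int q(A(x))\,dx.$$
Then $\|\pi_u-1\|_\infty=o(1)$, uniformly in $u$. The next lemma, proved in the appendix, controls the normalizer and corrects the marginals.

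**Lemma 6.1.** *For good $u$, $\|\nabla\bar q(u)\|=\tilde O(1/K)$. Moreover, there is a density $\tilde\pi_u$ with exactly uniform marginals and $\|\tilde\pi_u-\pi_u\|_\infty=\tilde O(K^{-1/2})$.*

**The two hypotheses.** Let $w$ be the last column of $\Sigma^{-1}$. Then $\|w\|\le2$ and $w_0=(-\rho)^r/\det\Sigma$. Hadamard's inequality gives $\det\Sigma\le1$, so $|w_0|\ge\rho^r$. Define
$$\delta=\frac3{\sqrt{6s}\,w_0},\qquad F_u=\delta\sum_{a=0}^rw_aA_a,\qquad f^\circ=\frac3{\sqrt s}(x_1+\dots+x_{s-1}+x_{s+1}).$$
Note that
$$\delta^2\le2\rho^{-2r}/s=s^{-1+o(1)}.\tag{3}$$

Since $\delta w_0A_0=3s^{-1/2}(x_s-x_{s+1})$, adding $F_u$ to $f^\circ$ removes feature $s+1$ and inserts feature $s$. It also adds $\delta w_ay_j$ to each component $j\in I_a$. For good $u$, this perturbation and its first $\alpha$ derivatives are bounded by
$$C|\delta|\Lambda J^\alpha/\sqrt m\le C\rho\Lambda/\sqrt s=o(s^{-1/2}).$$
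Thus, for good $u$ and large $s$, the instances $(\tilde\pi_u,f^\circ)$ and $(\tilde\pi_u,f^\circ+F_u)$ both satisfy conditions 1 and 2 of the theorem. Their supports are $[s-1]\cup\{s+1\}$ and $[s]$.

Draw $u$ from $\mathcal N(0,I)$ conditioned on being good. It suffices to show that the two resulting laws of the data are at total variation distance $o(1)$. Every estimator then has error at least $\frac12-o(1)$ on some instance.

We first make two simplifications, each of which changes both laws by $o(1)$.

- We replace $\tilde\pi_u$ by $\pi_u$. By Lemma 6.1, the divergence over $n$ samples is at most $2n\|\tilde\pi_u-\pi_u\|_\infty^2=\tilde O(\varepsilon^3)$.
- We then drop the conditioning on $u$.

From now on $u\sim\mathcal N(0,I)$, and the rows of $X$ are i.i.d. from $\pi_u$ given $u$. The law of $X$ is the same under both hypotheses. After subtracting the known function $f^\circ$, we must compare $(X,W)$ with $(X,F_u(X)+W)$.

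**The posterior of $u$.** Let $Z_a$ be the $n\times K$ matrix with entries $\psi_b(X_{ij})/\sqrt m$, where $j\in I_a$ and $b\in[J]$. The vector of sample values of $A_a$ is $Z_au_a$. Put $M_a=Z_aZ_a^\top$. The following lemma is also proved in the appendix.

**Lemma 6.2.** *The event $\mathcal G=\{\|M_a-I\|\le\varepsilon\text{ for all }1\le a\le r\}$ has probability $1-o(1)$.*

Let $\Pi_X$ be the conditional law of $u$ given $X$. For $X\in\mathcal G$, define the probability measure
$$\Gamma_X(du)\propto\exp\Big(-\tfrac12\|u\|^2-\tfrac12\sum_{i=1}^nA(X_i)^\top QA(X_i)\Big)\,du .$$
The map $u\mapsto A(X_i)$ is affine, and $\|Z_a\|^2\le2$. So $\Gamma_X$ is Gaussian with precision at least $(1-8\rho)I$, and its covariance is at most $2I$.

**Lemma 6.3.** $\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(\Pi_X\|\Gamma_X)\big]=o(1)$.

*Proof.* By Bayes' rule, $d\Pi_X/d\Gamma_X\propto e^\Psi$, where
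$$\Psi(u)=\sum_{i=1}^n\log\frac q{q^*}(A(X_i))-n\log\bar q(u).$$
By (P2), it suffices to show that $\mathbb E\|\nabla\Psi\|^2=o(1)$ under the joint law of $(u,X)$.

Suppose that $u$ is good and that $|A_a(X_i)|<\Lambda$ for all $a,i$. Then the sum vanishes in a neighborhood of $u$, and Lemma 6.1 gives $\|\nabla\Psi\|=\tilde O(n/K)=o(1)$.

The complementary event has probability at most $s^Ce^{-c\Lambda^2}$. Indeed, $|A_0|\le\sqrt6$. For good $u$ and $a\ge1$, under the uniform law, $A_a$ has variance at most $2$ and independent centered summands of size $\tilde O(m^{-1/2})$. Bernstein's inequality and $\pi_u\le2$ give the claim.

Finally, $\|\nabla\Psi\|\le s^C(1+\|u\|)$ always holds. By Cauchy–Schwarz, the complementary event contributes $o(1)$. ∎

The next lemma is the central step.

**Lemma 6.4.** *For $X\in\mathcal G$, $\;\|\mathbb E_{u\sim\Gamma_X}F_u(X)\|^2\le48n/s^2$.*

*Proof.* Let $\bar u$ be the mean of $\Gamma_X$. Let $\bar A_0\in\mathbb R^n$ be the vector of sample values of $A_0$, and let $\bar A_a=Z_a\bar u_a$ for $a\ge1$. Define
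$$H_a=\sum_{l=0}^r(\Sigma^{-1})_{al}\bar A_l\quad(0\le a\le r),\qquad H_{-1}=H_{r+1}=0.$$
The vector we must bound is $\delta H_r$. Since $\Sigma$ is tridiagonal,
$$\bar A_a-H_a=\rho(H_{a-1}+H_{a+1}),\qquad0\le a\le r.\tag{4}$$

The gradient of the log-density of $\Gamma_X$ vanishes at $\bar u$. This says that $\bar u_a=Z_a^\top(\bar A_a-H_a)$ for $a\ge1$. Multiplying by $Z_a$ gives $\bar A_a=M_a(\bar A_a-H_a)$. Subtracting $\bar A_a-H_a$ and using (4), we obtain
$$H_a=\rho\,(M_a-I)(H_{a-1}+H_{a+1}),\qquad1\le a\le r.$$

Hence $\|H_a\|\le\rho\varepsilon(\|H_{a-1}\|+\|H_{a+1}\|)$. Downward induction from $a=r$ yields $\|H_a\|\le2\rho\varepsilon\|H_{a-1}\|$. Equation (4) at $a=0$ then gives $\|H_0\|\le2\|\bar A_0\|\le2\sqrt{6n}$. Using (3) and $(2\varepsilon)^{2r}=1/s$,
$$\delta^2\|H_r\|^2\le\frac{2\rho^{-2r}}s\,(2\rho\varepsilon)^{2r}\cdot24n=\frac{48n}{s^2}.\qquad∎$$

**Completing the proof.** Fix $X\in\mathcal G$ and draw $u\sim\Gamma_X$. Then $F_u(X)+W\sim\mathcal N(\mu,I+\Omega)$, where $\|\mu\|^2\le48n/s^2$ by Lemma 6.4. The linear part of $u\mapsto F_u(X)$ has squared norm at most $2\delta^2\|w\|^2\le8\delta^2$, so $0\preceq\Omega\preceq16\delta^2I$. Therefore
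$$\mathrm{KL}\big(\mathcal N(\mu,I+\Omega)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\|\mu\|^2+\tfrac14\operatorname{tr}\Omega^2\le\frac{24n}{s^2}+64n\delta^4=o(1),$$
by (3) and $n\le s^{3/2}$.

By Lemma 6.3 and Pinsker's inequality, replacing $\Gamma_X$ by the true posterior $\Pi_X$ costs $o(1)$ in total variation, on average over $X$. By Lemma 6.2, the complement of $\mathcal G$ costs $o(1)$ as well. Thus $(X,W)$ and $(X,F_u(X)+W)$ are at distance $o(1)$. ∎

### 6.2 Proof of Theorem 5.2

Throughout, $\omega$ is smaller than a suitable constant. We begin with a comparison of population and sample quantities, proved in the appendix.

**Lemma 6.5.** *With probability at least $1-(np)^{-2}$, a batch of $n$ rows satisfies both statements below.*

*(a) If $h$ is a constant plus a linear combination of at most $d$ stumps, where $d\ge1$, then for all $t$,*
$$P(|h|>t)\le2P_n(|h|>t)+Cd\omega.$$

*(b) If $h$ is a constant plus a signed mixture of stumps of total mass at most $R$, then*
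$$\mathbb Eh^2\le18\|h\|_n^2+CR^2\omega\log^2(2/\omega).$$

The screening stage may miss active features, but not many.

**Lemma 6.6.** *Let $\mathcal E=\sqrt{s\omega}+s\omega\log^2(2/\omega)$. With probability at least $1-2(np)^{-2}$,*
$$|T\triangle S|\le Cs\,\mathcal E\qquad\text{and}\qquad\sum_{j\in S\setminus T}V_j\le C\sqrt s\,\mathcal E .$$

*Proof.* We have $\sum_jV_j\le B\sqrt s$, so on the first batch $f$ agrees with a function that is feasible in Step 1. Hence $h=\hat f-f$ satisfies $\|h\|_n^2\le2\langle W,h\rangle_n$. By (1), $h$ is a constant plus a signed mixture of stumps of mass at most $2B\sqrt s$.

Let $\bar W$ be the average of the noise. The stumps induce at most $(n+1)p$ vectors on the sample. So, with probability at least $1-(np)^{-2}$, the quantities $|\bar W|$ and $|\langle W-\bar W,\mathbf 1\{x_j\ge z\}\rangle_n|$ are all at most $C\sqrt\omega$. On this event,
$$\|h\|_n^2\le C\sqrt\omega\,\|h\|_n+C\sqrt{s\omega},$$
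and therefore $\|h\|_n^2\le C\sqrt{s\omega}$. Lemma 6.5(b) gives $\mathbb Eh^2\le C\mathcal E$.

By Cauchy–Schwarz, $g(h_j)^2\le4\operatorname{Var}h_j$. Condition (R2) now gives
$$\sum_j(g(\hat f_j)-g_j)^2\le C\mathcal E.$$
Each $j\in T\triangle S$ contributes at least $1/(4s)$ to this sum. Each $j\in S\setminus T$ contributes at least $g_j^2/4$ and satisfies $V_j\le B|g_j|\le B\sqrt s\,g_j^2$. Both claims follow. ∎

Next we show that the balancing program has a solution of bounded norm.

**Lemma 6.7.** *There are constants $C_1,C_2$ with the following property. If $|T|\le2s$ and the second batch satisfies Lemma 6.5(a), then Step 3 is feasible for every $k$, and $\|v^k\|_n\le C_2$.*

*Proof.* Let $\tau=1/(16B\kappa)$, and let $\theta\in(0,\frac18]$ be a small constant to be chosen. Set $C_1=\theta^{-2}$ and $C_2=32/\sqrt\tau$.

Suppose that no mean-zero $v$ with $\|v\|_n\le C_2$ satisfies (2). By compactness, finitely many of the constraints are already incompatible. The separating hyperplane theorem then gives a function $h=h_0+\sum_jh_j(x_j)$ such that
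$$g(h_k)>C_2\|h\|_n+\sum_j\lambda_j\mathrm{TV}(h_j).$$
Here $h_0$ is a constant, each $h_j$ is a finite combination of stumps with $h_j(0)=0$, and $\mathrm{TV}(h_j)$ is the sum of its absolute jumps. Rescale so that $g(h_k)=1$. Then
$$\|h\|_n^2<\tau/1024\qquad\text{and}\qquad\sum_j\lambda_j\mathrm{TV}(h_j)<1.\tag{5}$$

*Rounding.* Let the $U_j$ be independent and uniform on $[0,1]$. Define $\tilde h=h_0+\sum_j\tilde h_j$ by
$$\tilde h_j=\Delta_j\Big\lfloor\frac{h_j}{\Delta_j}+U_j\Big\rfloor,\qquad\Delta_j=\begin{cases}\theta,&j=k,\\ \theta/\sqrt s,&j\in T\setminus\{k\},\\ \theta^2\lambda_j,&\text{otherwise.}\end{cases}$$
At each point, $\tilde h_j$ has mean $h_j$ and variance at most $\min\{\Delta_j^2/4,\ \Delta_j|h_j|\}$. Use the first bound on $T\cup\{k\}$. Elsewhere use the second, together with $|h_j|\le\mathrm{TV}(h_j)$ and (5). The variances sum to at most $\theta^2/4+\theta^2/2+\theta^2$, so
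$$\mathbb E_U\|\tilde h\|_n^2\le\|h\|_n^2+2\theta^2.\tag{6}$$

The function $\tilde h_j$ can jump only where $h_j$ does. A jump of size $\zeta$ survives with probability at most $|\zeta|/\Delta_j$. By (5), the expected number of stumps in $\tilde h$ is at most
$$\max_j\frac1{\lambda_j\Delta_j}\le\max\Big\{\frac{4B}\theta,\ \frac\theta\omega,\ \frac{\theta^2}\omega\Big\}=\frac\theta\omega,$$
provided $\omega\le\theta^2/(4B)$. With probability at least $\frac12$, therefore, $\tilde h$ uses at most $2\theta/\omega$ stumps.

*The rounded function is often large.* Fix $t\in\mathbb R$, and let $\nu$ be the Lebesgue measure of $\{|h_k+t|>\frac14\}$. By (5), $\mathrm{TV}(h_k)\le4B$. If $\nu<1$, it follows that $|h_k+t|\le\frac14+4B$ everywhere, and so
$$1=g(h_k+t)\le2\int|h_k+t|\le\tfrac12+8B\nu .$$
In either case $\nu\ge1/(16B)$.

Now condition on all features other than $k$. By (R1) and $|\tilde h_k-h_k|\le\frac18$, we have $P(|\tilde h|>\frac18)\ge\tau$ for every value of $U$.

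When $\tilde h$ uses at most $2\theta/\omega$ stumps, Lemma 6.5(a) gives $P_n(|\tilde h|>\frac18)\ge(\tau-C\theta)/2$. This is at least $\tau/4$ for small $\theta$. Hence $\mathbb E_U\|\tilde h\|_n^2\ge\tau/512$. If also $2\theta^2\le\tau/1024$, this contradicts (5) and (6). ∎

**Completing the proof.** The hypothesis is $\omega\le C_0^{-1}s^{-3/2}$. It implies $s\omega\le\omega^{1/3}$, and hence $\mathcal E\le C\sqrt{s\omega}$. For large $C_0$, Lemma 6.6 gives
$$|T|\le2s\qquad\text{and}\qquad\sum_{j\in S\setminus T}V_j\le Cs\sqrt\omega .$$

Lemma 6.7 therefore applies. The weights are independent of the noise in the second batch. So $\max_k|\langle v^k,W\rangle_n|\le C\sqrt\omega$, except with probability $(np)^{-2}$.

Integrate (2) against $df_j$, using (1) and $\sum_iv_i^k=0$. For every $k$,
$$\begin{aligned}|\langle v^k,Y\rangle_n-g_k|&\le\frac{V_k}{4B}+C_1\sqrt s\,\omega\sum_{j\in T}V_j+C_1\sqrt\omega\sum_{j\in S\setminus T}V_j+C\sqrt\omega\\&\le\frac{|g_k|}4+Cs\omega+C\sqrt\omega\\&\le\frac{|g_k|}4+\frac1{4\sqrt s},\end{aligned}$$
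where the last step holds for large $C_0$.

Every active feature thus scores at least $1/(2\sqrt s)$, and every inactive feature scores at most $1/(4\sqrt s)$. The total failure probability is at most $4(np)^{-2}\le1/(np)$. ∎

## 7 Conclusion

The equality between the sample complexities of linear and monotone sparse recovery depends on knowing the design. Under unknown dependence, the exponent of $s$ for monotone models is $3/2$, and reweighted median splits attain it in polynomial time.

The results have some limits. The two bounds differ by a factor $s^{o(1)}\log p$, and the lower bound is asymptotic in $s$. The upper bound assumes that each component has range comparable to its median gap, whereas the theory for independent features allows sub-Gaussian components. Finally, the hard designs oscillate at a fine scale. It remains open how the exponent changes when the design density is itself assumed to be smooth.

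## A Appendix

### A.1 Proof of Lemma 6.1

Fix a good $u$. In this proof, expectations over $x$ are under the uniform law. Let $G\sim\mathcal N(0,I_r)$ be independent of $x$.

*Gaussian identities.* For fixed $t_0$, the function $q^*(t_0,\cdot)$ is a density relative to $\mathcal N(0,I_r)$. It describes the conditional law of the last $r$ coordinates of $\mathcal N(0,\Sigma)$, given that coordinate $0$ equals $t_0$. Under this law, coordinate $1$ is $\mathcal N(\rho t_0,1-\rho^2)$ and each other coordinate is $\mathcal N(0,1)$. Hence
$$\mathbb E\,q^*(t_0,G)=1,\qquad\mathbb E\,(G_a^2-1)q^*(t_0,G)=\rho^2(t_0^2-1)\mathbf 1\{a=1\}.$$

For $|t_0|\le\sqrt6$, we have $|q-q^*|\le(1+q^*)\mathbf 1\{\|G\|_\infty>\Lambda\}$ at the point $(t_0,G)$. So replacing $q^*$ by $q$ changes both expectations by $O(s^{-10})$. Using $\mathbb EA_0^2=1$ and Gaussian integration by parts, we get
$$\mathbb E\,q(t_0,G)=1+O(s^{-10}),\qquad\mathbb E\,\partial_a^2q(A_0,G)=O(s^{-10})\quad(1\le a\le r).\tag{7}$$

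*Replacement.* Let $\Phi:\mathbb R^r\to\mathbb R$ have partial derivatives of order at most four bounded by $C$. Let $A'$ be $(A_1,\dots,A_r)$, possibly with one summand $y_j$ deleted. We claim that
$$|\mathbb E\Phi(A')-\mathbb E\Phi(G)|=\tilde O(K^{-1/2}).\tag{8}$$

Following Lindeberg, replace the $y_j$ one at a time by centered Gaussians of the same variance. The first three moments agree by symmetry, and $|y_j|=\tilde O(m^{-1/2})$. Each replacement costs $\tilde O(m^{-2})$, for a total of $\tilde O(1/m)$.

Since $1/m\le K^{-1/2}$ and $u$ is good, the resulting independent Gaussian coordinates have variances $1+\tilde O(K^{-1/2})$. Changing one variance by $\zeta$ changes the expectation by at most $C|\zeta|$. This proves (8).

*One feature at a time.* For $j\in I_a$, let $A^{(j)}$ be $A$ with $y_j$ deleted, and let $e_a$ be the coordinate vector with index $a$. Define
$$\phi_j(t)=\mathbb E\,q(A^{(j)}+te_a).$$
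This function does not depend on $(u_{jb})_b$. It is even, because $q$ is even and $A^{(j)}$ is symmetric. Its fourth derivative is bounded, and (7) and (8) give $\phi_j''(0)=\tilde O(K^{-1/2})$.

For $|t|\le\Lambda\|\psi\|_\infty/\sqrt m$, which covers the range of $y_j$, Taylor's theorem gives
$$|\phi_j'(t)|\le|\phi_j''(0)||t|+C|t|^3=\tilde O\big((mK)^{-1/2}\big).\tag{9}$$

*The gradient.* We have $\bar q(u)=\mathbb E\phi_j(y_j)$. By (9) and $\int|\psi_b|\le1/J$,
$$\frac{\partial\bar q}{\partial u_{jb}}=\frac1{\sqrt m}\,\mathbb E\big[\phi_j'(y_j)\psi_b(x_j)\big]=\tilde O(K^{-3/2}).$$
There are $rK$ coordinates, so $\|\nabla\bar q\|=\tilde O(1/K)$.

*The marginals.* Let $\pi_{u,j}$ be the $j$-th marginal of $\pi_u$.

- If $j$ lies in a block, then $\pi_{u,j}=\phi_j(y_j)/\mathbb E\phi_j(y_j)$. By (9), this is $1+\tilde O(m^{-1}K^{-1/2})$ uniformly.
- If $j\in\{s,s+1\}$, then (7) and (8), applied with $A_0$ fixed, give $\pi_{u,j}=1+\tilde O(K^{-1/2})$ uniformly.
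- Every other marginal equals $1$.

Set $\tilde\pi_u(x)=\pi_u(x)-\sum_j(\pi_{u,j}(x_j)-1)$. Each subtracted term integrates to zero, so every marginal of $\tilde\pi_u$ equals $1$. The subtracted terms sum to $\tilde O(K^{-1/2})$ uniformly. In particular, $\tilde\pi_u$ is positive. ∎

### A.2 Proof of Lemma 6.2

Fix $u$. Since $\pi_u\le2$, we can generate the rows of $X$ by drawing uniform rows and accepting each row $x$ with probability $\pi_u(x)/2$. With probability $1-o(1)$, the first $3n$ draws contain $n$ accepted rows. In that case $M_a$ is a principal submatrix of the corresponding matrix $M_a'$ built from all $3n$ uniform rows $X_i'$. It therefore suffices to bound $\|M_a'-I\|$.

Write
$$M_a'=\frac1m\sum_{j\in I_a}N_j,\qquad N_j=\sum_{b=1}^Jz_{jb}z_{jb}^\top,\qquad z_{jb}=(\psi_b(X'_{ij}))_{i\le3n}.$$
The $N_j$ are independent and have mean $I$.

For fixed $j$, the vectors $z_{jb}$ have disjoint supports. Hence $N_j^2=\sum_b\|z_{jb}\|^2z_{jb}z_{jb}^\top$. By the antisymmetry of $\psi$, the matrix $\mathbb EN_j^2$ is diagonal, and its entries are at most $C(1+n/J)$.

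Also, $\|N_j\|$ is at most $\|\psi\|_\infty^2$ times the largest number of rows in one of the $J$ bins of feature $j$. Chernoff's bound gives $\mathbb E\max_j\|N_j\|^2\le C(n/J+\log s)^2$.

Apply (P3) to the matrices $N_j-I$. Since $J\le n\le K$, we obtain
$$\mathbb E\|M_a'-I\|^2=\tilde O(n/K)=\tilde O(\varepsilon^3).$$
Markov's inequality and a union bound over the $r$ blocks bound the failure probability by $\tilde O(\varepsilon)+o(1)=o(1)$. ∎

### A.3 Proof of Lemma 6.5

(a) On $2n$ points, a list of $d$ stumps can take at most $(p(2n+1))^d$ patterns. Given the pattern, the set $\{|h|>t\}$ is a union of two affine halfspaces in $\mathbb R^d$. By Sauer's lemma, it induces at most $(2n+1)^{2(d+1)}$ subsets. The whole class thus induces at most $(np)^{Cd}$ subsets. Apply (P1) with deviation $Cd\omega$, for a larger $C$, and take a union bound over $d\ge1$.

(b) We work on the event in (a). Let $h_0$ be the constant term of $h$. If $|h_0|>2R$, then $|h|$ varies by a factor of at most $3$, and $\mathbb Eh^2\le9\|h\|_n^2$. So we may assume $|h|\le3R$.

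Fix $t\in[R\sqrt\omega,R]$ and let $d=\lceil2R^2t^{-2}\log(2/\omega)\rceil$. Sample $d$ signed stumps independently from the mixture. Let $\tilde h$ be $h_0$ plus their average, scaled by the total mass so that $\tilde h$ has mean $h$. By Hoeffding's inequality, $\Pr(|\tilde h(x)-h(x)|>t)\le\omega$ at every point $x$.

Averaging (a) over $\tilde h$ gives
$$\begin{aligned}P(|h|>3t)&\le\mathbb E_{\tilde h}P(|\tilde h|>2t)+\omega\\&\le2\,\mathbb E_{\tilde h}P_n(|\tilde h|>2t)+Cd\omega\\&\le2P_n(|h|>t)+C\frac{R^2\omega}{t^2}\log\frac2\omega .\end{aligned}$$

Finally, $\mathbb Eh^2=18\int_0^RtP(|h|>3t)\,dt$. The range $t<R\sqrt\omega$ contributes at most $9R^2\omega$. The remaining range contributes at most $18\|h\|_n^2+CR^2\omega\log^2(2/\omega)$. ∎
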